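# Return-Based Data Selection for Offline Reinforcement Learning: A Perspective from Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Unsupervised data generation (UDG; He et al. 2025) prepares $K$ buffers before the task is known and trains on the one with the highest average return. Its regret can be reduced by adding policies or by enlarging the buffers. We show that, in the worst case, selection by return cannot combine these two gains.

We consider deterministic Lipschitz environments with a fixed start and horizon $H$, and learners that see the reward only on the selected transitions. Let each buffer hold $b$ episodes, let $d$ be the state-action dimension, and let $\kappa\ge d$ be the dimension of an action sequence. If the buffers must serve all Lipschitz rewards, the minimax regret over all data generators and learners is $\min\{K^{-1/\kappa},b^{-1/d}\}$, up to a logarithmic factor. Selecting by pessimistic value attains the product $K^{-1/\kappa}b^{-1/d}$. Under a divisibility condition on the dimensions, the lower bound extends to random buffers and to mixtures of any bounded number of top buffers. For finitely many actions, action-dependent rewards and fixed single-episode buffers, we find the exact point at which mixing starts to help.

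## 1 Introduction

Offline reinforcement learning (RL) learns from stored experience, so its success depends on what was stored. When the task is unknown during collection, one can gather diverse data and relabel it later (Yarats et al. 2022; Lambert et al. 2022). UDG (He et al. 2025) adds a selection step. Each of $K$ policies fills a buffer, and only the buffer with the highest average return reaches the learner. Its authors also test mixing the top two buffers.

Their analysis bounds the performance gap through the Wasserstein distance between the data and an optimal policy, and then assumes that the *closest* buffer is chosen. Their algorithm chooses the *most rewarding* buffer. The distinction matters because an offline learner can assemble a good policy from pieces of mediocre episodes. One would like selection to locate the right region, and learning to refine the solution inside it.

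We show that selection by return prevents this division of work in the worst case, whatever diversity objective and learner are used. The table gives the regret for a fixed horizon, in deterministic Lipschitz environments with a fixed start, when the learner sees only the selected reward labels.

| Selection rule | Regret, up to logarithms | Further conditions |
|---|---|---|
| Top return | $\min\{K^{-1/\kappa},b^{-1/d}\}$ | fixed buffers, $\kappa\ge d$ |
| Top $m$ returns, bounded $m$ | $\min\{K^{-1/\kappa},b^{-1/d}\}$ | divisibility (random buffers allowed) |
| Top $m$ returns, $b=1$ | $\min\{K^{-1/\kappa},m^{-1/d}\}$ | fixed buffers, divisibility |
| Top pessimistic value | at most $K^{-1/\kappa}b^{-1/d}$ | none |

We make three contributions. First, we determine the minimax rate of the UDG selection rule in this setting, up to a logarithm. Second, we prove lower bounds for mixing the top $m$ buffers, including an exact threshold for finite action sets. Third, we show that changing the score can improve the regret quadratically with the same amount of data.

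## 2 Related work

**Offline RL.** MOPO (Yu et al. 2020) penalizes model error, and DeepAveragers (Shrestha et al. 2021) penalizes distance to the data. Our upper bounds use the Lipschitz pessimistic value of Fonteneau et al. (2010). Hiding a small bump in a Lipschitz reward is a standard lower-bound device (Kleinberg, Slivkins, and Upfal 2019). Here the selector sees the reward and may steer the data toward the bump, so a further argument is needed.

**Unsupervised RL.** Eysenbach, Salakhutdinov, and Levine (2022) study how well a set of skills serves unknown rewards. Reward-free exploration (Jin et al. 2020) seeks one dataset that serves all of them. Neither analyzes filtering by return.

**Data selection.** Filtering and weighting by return are common (Chen et al. 2021; Hong et al. 2023). The closest negative results we know are those of Brandfonbrener et al. (2022). They analyze cloning of top episodes and exhibit a behavior policy for which return-conditioned learning needs exponentially many samples. Zhou et al. (2024) show that return-conditioned methods fail to stitch episodes. These results concern particular datasets and classes of learners. Ours hold for optimally designed data and every learner, including dynamic programming.

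Our proofs borrow the convexity of selection events (Lee et al. 2016), the information used by a selection rule (Russo and Zou 2020), and subsampling from top $m$ to top one (Clarkson and Shor 1989).

## 3 Preliminaries

An environment has states $[0,1]^{d_S}$, actions $[0,1]^{d_A}$, horizon $H$, a fixed initial state, and deterministic 1-Lipschitz transitions $T_t$. Distances are in the maximum norm, and $d_S,d_A\ge1$. Put
$$d=d_S+d_A,\qquad \kappa=Hd_A.$$
A task $r$ consists of 1-Lipschitz rewards $r_1,\dots,r_H$. An episode $\tau=(x_1,\dots,x_H)$, where $x_t=(s_t,a_t)$, has return $\eta(\tau)=\sum_t r_t(x_t)$. The optimal return is $\eta^*$.

For $1\le m\le K$, the pipeline has three stages.

1. A generator, which knows the environment but not $r$, builds a *library* of between $m$ and $K$ buffers. Each holds between 1 and $b$ episodes.
2. The $m$ buffers of highest average return are selected, with ties broken by index.
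3. A learner receives their transitions and reward labels, and outputs a possibly randomized policy $\hat\pi$.

UDG has $m=1$. In the lower bounds, the learner may also know the dynamics, the unlabeled library and the selected indices. Define
$$\mathcal R(K,m,b)=\sup_{\text{environment}}\ \inf_{\text{generator, learner}}\ \sup_r\ \mathbb E\,[\eta^*-\eta(\hat\pi)].$$
Here the library may be random. We write $\mathcal R^{\rm fix}\ge\mathcal R$ when it must be deterministic, so that one realized library serves every task. Constants $c,C>0$ depend only on $H,d_S,d_A$.

## 4 The limits of selection by return

We first recall what pessimism guarantees. Let $\mathcal D_t$ be the time-$t$ pairs of a dataset $\mathcal D$. Its *pessimistic value* is
$$V(\mathcal D)=\max_{x_t\in\mathcal D_t}\Big\{\sum_{t\le H}r_t(x_t)-H\sum_{t<H}\|T_t(x_t)-s_{t+1}\|\Big\}.$$
The pessimistic learner plays the actions of a maximizing sequence. It needs only the labeled transitions.

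**Lemma 4.1** (after Fonteneau et al. 2010). *The pessimistic learner satisfies, for every episode $\tau$,*
$$\eta(\hat\pi)\ge V(\mathcal D)\ge\eta(\tau)-(2H+1)\sum_t\operatorname{dist}(x_t,\mathcal D_t).\tag{1}$$

Two designs give a baseline. *Enumeration* stores a grid of action sequences, one per buffer, and needs no learning. *Coverage* spreads $mb$ episodes over the reachable pairs and needs no selection.

**Proposition 4.2.** $\mathcal R^{\rm fix}(K,m,b)\le C\min\{K^{-1/\kappa},(mb)^{-1/d}\}$.

Both statements are proved in Appendix A.

### 4.1 Selecting the top buffer

**Theorem 4.3.** *If $\kappa\ge d$, then*
$$\mathcal R^{\rm fix}(K,1,b)\ge c\min\big\{(K\log^3(2K))^{-1/\kappa},\ b^{-1/d}\big\}.$$

The proof is in Appendix B. It rests on the fact that the rewards selecting a given buffer form a convex set. We build tasks with several optimal paths. If the library is small, two tasks select the same buffer and share only paths whose final steps that buffer misses. Their average still selects the buffer, but now only the shared paths are optimal.

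**Interpretation:** Up to a logarithm, no library improves on the better of enumeration and coverage. To beat a single exploratory buffer by a large constant factor, one needs $K\log^3(2K)\ge c\,b^{\kappa/d}$. That is nearly enough policies to reach the same accuracy without learning.

The theorem also limits analyses in which the reward is known, such as that of He et al. By Lemma 4.1, the lower bound applies to
$$\min_\tau\Big\{\eta^*-\eta(\tau)+(2H+1)\sum_t\operatorname{dist}(x_t,\mathcal D_t)\Big\},$$
where $\mathcal D$ is the selected data. This is the form MOPO's guarantee takes when model error is bounded by distance to the data. Using the Wasserstein distance to the time-$t$ data distribution only increases it.

### 4.2 Mixing the top $m$ buffers

**Assumption 4.4** (divisibility). *The ratio $d/d_A$ is an integer that divides $H$.*

For example, it holds when $d_S=2d_A$, as in force control, and $3$ divides $H$.

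**Theorem 4.5.** *Under Assumption 4.4, with $\Lambda=\log(3HKb)$,*
$$\mathcal R(K,m,b)\ge c\,\Lambda^{-2-6/d}\,m^{-1/d}\min\{K^{-1/\kappa},b^{-1/d}\}.$$

Appendix C proves this by drawing reward heights from an exponential distribution. Conditioned on the winning buffer, their law is log-concave. This limits how much a broad buffer can gain from its many chances to contain a high reward.

For single-episode buffers, the factor $m^{-1/d}$ on the first term can be replaced by a logarithm.

**Theorem 4.6.** *Under Assumption 4.4,*
$$\mathcal R^{\rm fix}(K,m,1)\ge c\min\{K^{-1/\kappa}/\log(2m),\ m^{-1/d}\}.$$

With $d$ replaced by $d_A$, Theorems 4.5 and 4.6 hold in *every* environment, without Assumption 4.4. For finite action sets the threshold is exact.

**Theorem 4.7.** *Consider a deterministic environment with $A\ge2$ actions, horizon $H\ge2$, and tasks $r_t(a)\in[-1,1]$ that depend only on time and action. The smallest fixed library of single episodes for which top-$m$ selection allows regret below $1/4$ on every task has exactly $A^H$ episodes if $m<A$. If $m=A$, it has $A$ episodes.*

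Theorems 4.6 and 4.7 are proved in Appendix D.

**Interpretation:** Mixing the top two buffers leaves the worst-case rate unchanged up to logarithms. In the finite case, keeping the best $A-1$ episodes instead of the best one does not save a single policy.

The proof of Theorem 4.5 also allows task-independent offsets to be added to the scores. With Gumbel offsets (Kool, van Hoof, and Welling 2019), it covers drawing $m$ buffers without replacement from a Boltzmann distribution on returns, at any temperature fixed in advance.

### 4.3 Practical implementation

A different score combines the two gains.

> **Algorithm 1: Selection by pessimistic value**
> 1. Divide the space of action sequences into at most $K$ equal cubes.
> 2. For each cube, store at most $b$ of its episodes, forming a net of the pairs they reach at each time.
> 3. Given the task, compute $V(\mathcal D_k)$ for each buffer by dynamic programming.
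> 4. Run the pessimistic learner on the buffer with the largest value.

**Proposition 4.8.** *In every environment of Section 3, Algorithm 1 has regret at most $CK^{-1/\kappa}b^{-1/d}$ on every task.*

The proof is in Appendix A. At $b=K^{d/\kappa}$, this is $O(K^{-2/\kappa})$, whereas Theorem 4.3 gives $K^{-1/\kappa}$ up to a logarithm.

## 5 Discussion

### Limitations

We use a finite horizon with time-dependent Lipschitz rewards and transitions. He et al. use a discounted model with Lipschitz value functions. For learners given the whole reward function, we bound only distance-based guarantees. When both $m$ and $b$ grow, a gap of up to $m^{1/d}$ remains, apart from logarithms. Our results are worst-case and do not contradict the gains reported on locomotion tasks.

### Societal impact

The work is theoretical. Algorithm 1 deliberately visits poorly understood states, so physical use would require safety constraints.

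### Conclusion

In the setting studied here, UDG's selection rule yields only the better of enumeration and coverage, up to a logarithm. Improving the diversity objective or the learner cannot change this. Scoring a buffer by what can be assembled from it multiplies the two gains.

## Appendix A: Upper bounds

**Proof of Lemma 4.1.** Play the actions of a maximizing sequence. The true state at time $t$ differs from $s_t$ by at most the sum of the earlier jumps $\|T_u(x_u)-s_{u+1}\|$. This gives the first inequality.

For the second, choose the data pair nearest to each pair of $\tau$, at distance $e_t$. Its reward is smaller by at most $e_t$, and the following jump is at most $e_t+e_{t+1}$. ∎

**Proof of Propositions 4.2 and 4.8.** Divide $[0,1]^\kappa$ into $\lfloor K^{1/\kappa}\rfloor^\kappa$ equal cubes. Every action sequence is within $K^{-1/\kappa}$ of the center of its cube. By induction on $t$, so are the corresponding state-action pairs. The best center therefore has regret at most $HK^{-1/\kappa}$, which proves the enumeration bound.

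Next, take any family of episodes whose time-$t$ pairs lie in a cube of side $\sigma$, for each $t$. If $n\ge H$, divide each of these $H$ cubes into $\lfloor(n/H)^{1/d}\rfloor^d$ cells and keep one episode through each occupied cell. If $n<H$, keep any one episode. We keep at most $n$ episodes, and every pair of the family is within $2\sigma(H/n)^{1/d}$ of a kept pair at the same time.

Taking $\sigma=1$ and $n=mb$ in (1) gives the coverage bound. In both designs, duplicate buffers if there are fewer than $m$.

Taking $\sigma=2K^{-1/\kappa}$ and $n=b$ shows that some buffer of Algorithm 1 has $V\ge\eta^*-CK^{-1/\kappa}b^{-1/d}$. The selected buffer has at least this value. ∎

## Appendix B: Proof of Theorem 4.3

For an integer $N$, define the tent $\psi_z(x)=(1-2N\|x-z\|)_+$. Tents with $1/N$-separated centers have disjoint open supports. Hence $\frac1{2N}\sum_z u_z\psi_z$ is 1-Lipschitz whenever all $|u_z|\le1$.

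**Construction.** The state starts at zero, records the first $d_S$ action coordinates played, and then stays constant. These transitions are 1-Lipschitz. Since $\kappa\ge d$, the last pair $x_H$ consists of $d$ distinct coordinates of the action sequence.

Let $n=\lceil\log_2(2K)\rceil$. Let $N$ be the least multiple of $n$ with
$$N^d\ge2b,\qquad N^\kappa\ge2Kn^3.$$
We show that the regret is at least $1/(8N)$. The theorem follows because $N\le n+\max\{(2b)^{1/d},(2Kn^3)^{1/\kappa}\}$.

A *path* is an action sequence with all coordinates of the form $(2i-1)/(2N)$, $1\le i\le N$. Its *lane* is the residue modulo $n$ of the index $i$ of its first coordinate. Each lane has $N^\kappa/n$ paths. For a tuple $\theta=(\theta_1,\dots,\theta_n)$ with one path per lane, put
$$r_t^\theta=\frac1{2N}\sum_{\ell=1}^n\psi_{x_t(\theta_\ell)}.$$
The first action coordinate appears in every $x_t$, so an episode meets tents from at most one lane.

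A buffer *touches* a path if one of its episodes ends in the open support of that path's time-$H$ tent. Let $\mathcal C_k$ be the set of tuples whose reward selects buffer $k$. Suppose that the regret is below $1/(8N)$ on every task.

**Claim.** *If $\theta,\theta'\in\mathcal C_k$ and $L=\{\ell:\theta_\ell=\theta'_\ell\}$ is nonempty, then $k$ touches $\theta_\ell$ for some $\ell\in L$.*

*Proof.* Suppose not. Scores are linear in the reward, so $r^+=(r^\theta+r^{\theta'})/2$ also selects $k$. Obtain $r^-$ by negating the time-$H$ tents of the lanes in $L$. This preserves the labels of $k$ and raises no score. The learner thus has the same input under both rewards.

Measure returns in units of $1/(2N)$. For an episode, let $\varphi=\sum_{\ell\in L}\psi_{x_H(\theta_\ell)}(x_H)\in[0,1]$.

Under $r^+$, the optimum is $H$. An episode meeting a lane outside $L$ has $\varphi=0$ and return at most $H-\frac12$, because at some time that lane has two disjoint tents of half height. Any other episode has return at most $H-1+\varphi$. The loss is therefore at least $(1-\varphi)/2$.

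Under $r^-$, following a shared path and replacing its last action by zero earns $H-1$. An episode with $\varphi>0$ earns at most $H-1-\varphi$. The loss is therefore at least $\varphi$.

The two losses sum to at least $1/2$. One of the two regrets is thus at least $1/(8N)$, a contradiction. ∎

**Counting.** Draw $\theta$ uniformly and fix $k$. The last pair of $\theta_\ell$ is uniform on $N^d/n$ centers. Suppose $k$ meets the tents of $b_\ell$ of them, so that $\sum_\ell b_\ell\le b$. By the AM–GM inequality, $k$ touches all $n$ paths with probability
$$\prod_\ell\frac{nb_\ell}{N^d}\le\Big(\frac b{N^d}\Big)^n\le\frac1{2K}.$$

Now fix a lane $\ell$ and an untouched value of $\theta_\ell$. If some tuple in $\mathcal C_k$ has this value, choose one, $\theta'$. By the claim, every tuple in $\mathcal C_k$ with this value agrees with $\theta'$ in another lane. This has conditional probability at most $(n-1)n/N^\kappa$. Summing over $\ell$ gives
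$$\Pr(\mathcal C_k)\le\frac1{2K}+\frac{n^2(n-1)}{N^\kappa}<\frac1K.$$
But the at most $K$ sets $\mathcal C_k$ cover all tuples, a contradiction. ∎

## Appendix C: Proof of Theorem 4.5

We use $J$ *checkpoints* $y_1,\dots,y_J\in[0,1]^\nu$ with $J\nu=\kappa$. They are blocks of coordinates of the pairs $x_t$ at distinct times, and the agent can realize any tuple of values.

- Under Assumption 4.4, let the state store the last $d_S/d_A$ actions. Take the whole pair at every $(d/d_A)$-th step, so that $\nu=d$.
- In an arbitrary environment, take $y_t=a_t$, so that $\nu=d_A$.

Divide $[0,1]^\nu$ into $A=N^\nu\ge2$ cubes, identified with their centers $z$. An array $u\in[-1,1]^{J\times A}$ defines the reward $\frac1{2N}\sum_z u_{iz}\psi_z(y_i)$ at checkpoint $i$, and zero at other times.

The score of buffer $k$ is then $\langle w_k,u\rangle$ for some $w_k\ge0$. Say that $k$ *touches* $(i,z)$ if $w_{k,iz}>0$. A buffer touches at most $b$ entries of each row. Fix a generator and a learner with expected regret at most $\varepsilon$ on every task.

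**Lemma C.1.** *Let $u\in[0,1]^{J\times A}$, and let $u_{iz}$ exceed all other entries of its row by at least $g>0$. With probability at least $1-4N\varepsilon/g$, some selected buffer touches $(i,z)$.*

*Proof.* Obtain $u'$ by changing $u_{iz}$ to $-1$. If no selected buffer touches $(i,z)$, the learner has the same input under $u$ and $u'$. In units of $1/(2N)$, an episode loses at least $g(1-\psi_z(y_i))$ under $u$ and at least $\psi_z(y_i)$ under $u'$. The sum is at least $g$. If this event has probability $p$, then $pg/(2N)\le2\varepsilon$. ∎

The next lemma uses Prékopa's theorem (1973): marginals of a log-concave density are log-concave, and so is the survival function of a log-concave density on the line.

**Lemma C.2.** *Let $\xi\in\mathbb R^{J\times A}$ have independent $\mathrm{Exp}(1)$ entries. Let $Q(\xi)$ take at most $K$ values and have convex level sets. For each value $k$ and row $i$, let $W_{ki}$ be a set of at most $b$ entries. If $h\ge1$ and $h':=h-\log(4eh^3)\ge0$, then*
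$$\log K\ge h'\sum_{i=1}^J\Big(\Pr[\exists z\in W_{Qi}:\xi_{iz}\ge h]-be^{1-h}\Big).$$

*Proof.* Given $Q=k$, each entry $X$ has a log-concave density on $[0,\infty)$. Let $p=\Pr(X\ge h)$, and let $\mathrm{KL}$ be the divergence of this law from $\mathrm{Exp}(1)$. We claim that
$$\mathrm{KL}\ge h'(p-e^{1-h}).\tag{2}$$
This is trivial if $p<e^{1-h}$. Otherwise, log-concavity gives
$$\Pr(X\ge1)\ge p^{1/h}\ge(1+1/h)/e.$$
Pinsker's inequality yields $\mathrm{KL}\ge2/(eh)^2\ge1/(4h^2)$, which proves (2) when $p\le1/(4h^3)$. For larger $p$, data processing gives
$$\mathrm{KL}\ge p\log(pe^h)+(1-p)\log(1-p)\ge p(h+\log p-1)\ge ph'.$$

By independence, $\log K\ge I(\xi;Q)\ge\sum_{i,z}I(\xi_{iz};Q)$. Each term is the average over $k$ of the corresponding divergence. Apply (2) to the entries in $W_{ki}$, discard the others, and use a union bound. ∎

**Parameters.** Put
$$B=\max\{K^{1/J},b\},\qquad h=\log(e^{12}B\Lambda^3),\qquad\delta=\frac1{128\Lambda},\qquad q=\lceil\log(K/\delta)\rceil.$$
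Then $h\le16\Lambda$ and $be^{1-h}\le\delta$. Also $h'>1+\log B$, because $e^{12}>4e^2\cdot16^3$. Set
$$N=\big\lceil(4qm\delta^{-2}e^{h+1})^{1/\nu}\big\rceil,\qquad U=\log(JA/\delta).$$
We have $N\le C(mB\Lambda^6)^{1/\nu}$ and $U\le C\Lambda$. It therefore suffices to refute $\varepsilon\le\delta/(16NU)$, which we now assume.

**Step 1: many buffers touch high entries.** Draw $\xi$ as in Lemma C.2, independently of the library. Write $S_k(v)=\langle w_k,v/U\rangle$ and fix a row $i$.

Let $\bar\xi$ be $\xi$ with row $i$ capped at $h$, and let $\tau$ be the $m$-th largest of the scores $S_k(\bar\xi)$. Call $k$ a *leader* if $S_k(\xi)>\tau$. A leader is *bad* if it touches no $(i,z)$ with $\xi_{iz}\ge h$. Capping does not change the score of a bad leader, so there are fewer than $m$ of them.

Let $Y=\{z:\xi_{iz}>h+1\}$. Its size is binomial with mean $\mu=Ae^{-h-1}\ge4qm/\delta^2$. For $z\in Y$, obtain $v^z$ from $\bar\xi$ by raising entry $(i,z)$ to $h+1$. Call $z$ *served* if a buffer selected under $v^z/U$ touches $(i,z)$. Such a buffer is a leader, since
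$$S_k(\xi)>S_k(v^z)\ge\tau.$$

Each of the following events has probability at most $\delta$.

1. Some entry of $\xi$ exceeds $U$. This follows from a union bound.
2. $|Y|<\mu/2$. Chebyshev's inequality bounds the probability by $4/\mu$.
3. No entry exceeds $U$, but more than $\mu/4$ members of $Y$ are unserved. Given $\xi$, Lemma C.1 applies with $g=1/U$. Markov's inequality then bounds the probability by $16NU\varepsilon$.
4. Some buffer touches at least $q$ members of $Y$ in row $i$. The probability is at most $K(be^{-h-1})^q\le Ke^{-q}$.

Outside these events, at least $\mu/4$ entries are served. There are then at least $\mu/(4q)\ge m/\delta^2$ leaders.

**Step 2: subsampling.** Keep each buffer independently with probability $\delta/m$. Let $Q$ be the kept buffer with the highest score $S_k(\xi)$, with ties broken by index. If none is kept, let $Q$ be a dummy that touches nothing.

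A bad leader is kept with probability at most $\delta$. If there are $m/\delta^2$ leaders, none is kept with probability at most $e^{-1/\delta}\le\delta$. So for each row $i$, with probability at least $1-6\delta$, the buffer $Q$ touches an entry with $\xi_{iz}\ge h$.

Given the library and the subsample, $Q$ has convex level sets in $\xi$. Apply Lemma C.2 and average:
$$\log K\ge Jh'(1-7\delta)\ge J(h'-1)>J\log B\ge\log K.$$
This is a contradiction. Adding task-independent offsets to the scores changes none of these steps. ∎

## Appendix D: Single-episode buffers

**Proof of Theorem 4.6.** Use the checkpoints and cubes of Appendix C. Suppose that $A=N^\nu\ge2m$ and that the regret is always below $1/(4N)$. Let $f=\sum_{j<i}f_j(y_j)$ with each $f_j$ 1-Lipschitz. We first show:

$(\ast)$ *If at least $m$ library episodes have $f\le\alpha$, then every cube at checkpoint $i$ is touched by one with $f\le\alpha+1/(2N)$.*

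If cube $z$ were an exception, the two returns $-f\pm\psi_z(y_i)/(2N)$ would select the same episodes with the same labels. The two losses of any episode sum to at least $1/(2N)$, a contradiction.

Put $\lambda=1+\lceil\log_2m\rceil$. For a word $\mathbf z=(z_1,\dots,z_i)$ of centers, let $f_{\mathbf z}=\sum_{j\le i}\|y_j-z_j\|$. Call $\mathbf z$ *heavy* if at least $m$ episodes have $f_{\mathbf z}\le i\lambda/N$. The empty word is heavy.

Let $\mathbf z$ be heavy with $i\le J-2$, and let $Z$ be any $m$ centers. By $(\ast)$, at least $m$ episodes satisfy
$$f_{\mathbf z}+\operatorname{dist}(y_{i+1},Z)\le(i\lambda+1)/N.$$
By $(\ast)$ at checkpoint $i+2$, raising the right side by $1/(2N)$ raises this count to at least $A\ge2m$. One half of $Z$ then accounts for at least $m$ episodes. After at most $\lceil\log_2m\rceil$ halvings, we reach a single center that extends $\mathbf z$ to a heavy word.

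Since $Z$ was arbitrary, at least $A-m+1\ge A/2$ extensions are heavy. Induction and a last use of $(\ast)$ give at least $(A/2)^J$ words of length $J$, each having an episode with $f_{\mathbf z}\le J\lambda/N$. One episode accounts for at most $(2J\lambda+1)^\kappa$ words. Hence
$$N\le2(2J\lambda+1)K^{1/\kappa}.$$
For the least $N$ that violates this inequality and has $N^\nu\ge2m$, the regret is thus at least $1/(4N)$. ∎

**Proof of Theorem 4.7.** For $m=A$, the $A$ constant-action episodes reveal the whole task. For $m<A$, the library of all $A^H$ episodes gives zero regret. We show that every one of them is needed.

A *box* restricts the action at each time other than $t$ to some subset. We first show:

$(\ast\ast)$ *If a box contains at least $m$ library episodes, then these episodes take every action at time $t$.*

Suppose action $a$ is missing. Give reward $-1$ for each violated restriction and $\pm\frac12$ for playing $a$ at time $t$. Both signs select the same episodes, with all labels zero. If the learner plays $a$ with probability $p$, its two regrets are at least $(1-p)/2$ and $p/2$. One of them is at least $1/4$.

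Now take a prefix of length at most $H-2$ shared by at least $m$ episodes. Form a bipartite graph on two copies of the action set, joining $a$ to $a'$ if some episode continues the prefix with $a,a'$. By $(\ast\ast)$, no vertex is isolated. Let $n_L$ and $n_R$ count the vertices of degree below $A$ on the two sides.

For a right vertex $a'$ of degree below $A$, the prefix and the non-neighbors of $a'$ define a box in which $a'$ is missing. This box holds at most $m-1\le A-2$ episodes. The degrees of those non-neighbors therefore sum to at most $A-2$. Summing over $a'$ gives
$$(A-1)n_L\le\sum_{a\text{ left}}\deg(a)\,(A-\deg(a))\le(A-2)n_R.$$
By symmetry, $(A-1)n_R\le(A-2)n_L$. Adding the two inequalities gives $n_L=n_R=0$.

The graph is thus complete, and each one-step extension of the prefix is shared by at least $A>m$ episodes. Induction from the empty prefix shows that all $A^H$ sequences occur. ∎

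## References

- Brandfonbrener, D.; Bietti, A.; Buckman, J.; Laroche, R.; and Bruna, J. 2022. When does return-conditioned supervised learning work for offline reinforcement learning? arXiv:2206.01079.
- Chen, L.; et al. 2021. Decision Transformer: Reinforcement learning via sequence modeling. *NeurIPS*.
- Clarkson, K.; and Shor, P. 1989. Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*.
- Eysenbach, B.; Salakhutdinov, R.; and Levine, S. 2022. The information geometry of unsupervised reinforcement learning. arXiv:2110.02719.
- Fonteneau, R.; Murphy, S.; Wehenkel, L.; and Ernst, D. 2010. A cautious approach to generalization in reinforcement learning. *ICAART*.
- He, S.; Zhang, H.; Shao, J.; Jiang, Y.; and Ji, X. 2025. Unsupervised data generation for offline reinforcement learning: A perspective from model. arXiv:2506.19643.
- Hong, Z.-W.; Agrawal, P.; Tachet des Combes, R.; and Laroche, R. 2023. Harnessing mixed offline reinforcement learning datasets via trajectory weighting. arXiv:2306.13085.
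- Jin, C.; Krishnamurthy, A.; Simchowitz, M.; and Yu, T. 2020. Reward-free exploration for reinforcement learning. *ICML*.
- Kleinberg, R.; Slivkins, A.; and Upfal, E. 2019. Bandits and experts in metric spaces. arXiv:1312.1277.
- Kool, W.; van Hoof, H.; and Welling, M. 2019. Stochastic beams and where to find them. *ICML*.
- Lambert, N.; et al. 2022. The challenges of exploration for offline reinforcement learning. Preprint.
- Lee, J.; Sun, D.; Sun, Y.; and Taylor, J. 2016. Exact post-selection inference, with application to the lasso. *Annals of Statistics*.
- Prékopa, A. 1973. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*.
- Russo, D.; and Zou, J. 2020. How much does your data exploration overfit? Controlling bias via information usage. arXiv:1511.05219.
- Shrestha, A.; Lee, S.; Tadepalli, P.; and Fern, A. 2021. DeepAveragers: Offline reinforcement learning by solving derived non-parametric MDPs. arXiv:2010.08891.
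- Yarats, D.; et al. 2022. Don't change the algorithm, change the data: Exploratory data for offline reinforcement learning. Preprint.
- Yu, T.; et al. 2020. MOPO: Model-based offline policy optimization. *NeurIPS*.
- Zhou, Z.; et al. 2024. Free from Bellman completeness: Trajectory stitching via model-based return-conditioned supervised learning. arXiv:2310.19308.
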